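\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\us}{\underline{\sigma}}

\title{\bf Short Proofs and Corrections for the Estimation of a Selected Hazard Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samples of size $n\ge2$ are taken from $k\ge2$ exponential populations, and the population with the largest sample total $Y_J$ is selected. Jha, Mahapatra and Kayal (2021) stated three theorems on estimating its hazard rate by $c/Y_J$ under entropy loss. We derive the first, their inadmissibility theorem, from a one-line inequality, which also extends it from $k=2$ to every $k$. We prove the second, the minimaxity of $(n-1)/Y_J$, for $k=2$ by one elementary integral, and show that it is false for every $k\ge3$. The third, on improved estimators, is false for every $k$. We replace it by the exact result: $c/Y_J$ is inadmissible if and only if $c\ne n-1$.
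\end{abstract}

\section{Introduction}

In estimation after selection, the same data are used to choose a population and to estimate a parameter of it. The quantity to be estimated is therefore random, and an estimator that is optimal for a single population need not remain so. We study this question for the hazard rate of an exponential population.

Suppose that $n\ge2$ observations are drawn from each of $k\ge2$ independent exponential populations with unknown hazard rates $\us=(\sigma_1,\ldots,\sigma_k)$. The sample totals $Y_1,\ldots,Y_k$ are sufficient, and the variables $Z_i=\sigma_iY_i$ are independent with common density
\[
f_n(z)=z^{n-1}e^{-z}/\Gamma(n),\qquad z>0.
\]
Thus $E(1/Z_i)=1/(n-1)$ and $E\ln Z_i=\Psi(n)$, where $\Psi$ is the digamma function. Let $J$ be the index of the largest total, which is almost surely unique. We estimate $\sigma_J$ under the entropy loss
\[
L(\us,d)=\frac d{\sigma_J}-\ln\frac d{\sigma_J}-1,
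\]
taken to be infinite for $d\le0$, and write $R(\us,\delta)$ for the risk. By sufficiency and convexity, we need only consider nonrandomized estimators based on the totals.

Jha, Mahapatra and Kayal \cite{JMK} stated three theorems for this problem. Their Theorem 2.1 determines, for $k=2$, which estimators $c/Y_J$ are admissible within that class. Its proof reduces double integrals to incomplete beta functions and differentiates in the ratio of the rates. Masihuddin and Misra \cite{MM} later treated the selected entropy of two gamma populations by a similar differentiation. Theorem 3.1 of \cite{JMK} says that $(n-1)/Y_J$ is minimax. It is stated without a restriction on $k$, although the argument concerns $k=2$. Theorem 4.1 of \cite{JMK} proposes estimators dominating $c/Y_J$ for $0<c\le n$, using the differential inequality method of Berger \cite{Be} and Vellaisamy \cite{V}. We know of no other treatment of these three statements. For normal means, the natural estimator is known to be minimax only for two populations. This is due to Stein \cite{St} and Sackrowitz and Samuel-Cahn \cite{SS}; see the account in \cite{FG}.

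Theorems \ref{class} and \ref{minimax} below are the simplified proofs, and they rely on no result from these papers. \emph{Theorem 3.1 of \cite{JMK} for $k\ge3$, and Theorem 4.1 of \cite{JMK}, cannot be proved, because they are false.} The rest of the paper shows this and determines what is true instead. It is not needed for the two short proofs.

Section 2 deals with admissibility within the class $c/Y_J$, and Section 3 with minimaxity. Section 4 decides which of these estimators can be improved. Some exact risk values are listed in Section 5, and Section 6 is a summary.

\section{Inadmissibility Within the Natural Class}

Write $\delta_c=c/Y_J$ for $c>0$. As in \cite{JMK}, we put $\delta_{N2}=\delta_{n-1}$ and $\delta_{ML}=\delta_n$. The risk is
\begin{equation}\label{risk}
R(\us,\delta_c)=c\,h(\us)-\ln c+E\ln Z_J-1,\qquad h(\us)=E(1/Z_J).
\end{equation}
It is symmetric in $\us$, so in Sections 2 and 3 we assume that $\sigma_1$ is the smallest rate. Then $\sigma_J\ge\sigma_1$ and $Y_J\ge Y_1$, and hence
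\begin{equation}\label{key}
Z_1\le Z_J\le M_k:=\max(Z_1,\ldots,Z_k).
\end{equation}
In particular, each $\delta_c$ has bounded risk. Inequality \eqref{key} replaces the calculation of $h$ in \cite{JMK}. What remains is the convexity argument of Brewster and Zidek \cite{BZ}, which we give in full.

\begin{thm}\label{class}
Let $k\ge2$, $c_*=n-1$ and $c^*=1/E(1/M_k)$. Then $\delta_c$ is admissible within $\{\delta_a:a>0\}$ if and only if $c_*\le c\le c^*$. It is dominated by $\delta_{c_*}$ if $c<c_*$, and by $\delta_{c^*}$ if $c>c^*$.
\end{thm}

\begin{proof}
By \eqref{key}, $1/c^*\le h\le1/c_*$. The lower bound is attained when the rates are equal. The upper bound is approached along $\us=(1,s,\ldots,s)$ as $s\to\infty$, by dominated convergence, since for fixed $Z_1,\ldots,Z_k$ we eventually have $J=1$.

The risk \eqref{risk} is strictly decreasing in $c$ up to $1/h\in[c_*,c^*]$ and strictly increasing afterwards. This gives both domination statements. If $c_*\le c\le c^*$ and $a\ne c$, then $\inf h\le1/c\le\sup h$, so
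\[
\sup_{\us}\,[R(\us,\delta_a)-R(\us,\delta_c)]
=\sup_{\us}\,(a-c)h(\us)-\ln\frac ac\ \ge\ \frac ac-1-\ln\frac ac>0 .
\]
Hence $\delta_a$ does not dominate $\delta_c$.
\end{proof}

\begin{rem}
Let $k=2$. Since $f_n(z)/z=f_{n-1}(z)/(n-1)$, we have $E(1/M_2)=2P(Z_2<Z')/(n-1)$, where $Z'$ has density $f_{n-1}$ and is independent of $Z_2$. As $Z_2/(Z_2+Z')$ is $\mathrm{Beta}(n,n-1)$,
\[
c^*=\frac{(n-1)B(n,n-1)}{2\int_0^{1/2}v^{n-1}(1-v)^{n-2}\,dv},
\]
where $B$ is the beta function. This is the constant obtained in the proof of Theorem 2.1 of \cite{JMK}. In the statement there, the two exponents are interchanged by a misprint.
\end{rem}

\section{Minimaxity Results}

The loss of $\delta_{N2}$ is $\ell(Z_J)$, and its risk for a single population is $r_n$, where
\[
\ell(z)=\frac{n-1}{z}+\ln\frac z{n-1}-1,\qquad r_n=E\ell(Z_1)=\Psi(n)-\ln(n-1).
\]
We use the inequality $t\le\sinh t$, $t\ge0$, in the form
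\begin{equation}\label{log}
\ln\frac ab\le\frac{a-b}{\sqrt{ab}},\qquad a\ge b>0.
\end{equation}
The lower bound in the next proof is the usual Bayes argument, used for selection problems in \cite{SS} and \cite{JMK}. The new step is the upper bound.

\begin{thm}\label{minimax}
For $k=2$, the estimator $\delta_{N2}$ is minimax, and the minimax risk is $r_n$.
\end{thm}

\begin{proof}
The variable $V=Z_1/(Z_1+Z_2)$ is $\mathrm{Beta}(n,n)$ and independent of $Z_1+Z_2$, and $E[1/(Z_1+Z_2)]=1/(2n-1)$. We have $J=2$ exactly when $V<p$, where $p=\sigma_1/(\sigma_1+\sigma_2)\le\frac12$. Therefore
\begin{align*}
R(\us,\delta_{N2})-r_n&=E[\ell(Z_2)-\ell(Z_1);\,V<p]\\
&=E\Big[\ln\frac{1-V}{V}-\frac{n-1}{2n-1}\,\frac{1-2V}{V(1-V)};\,V<p\Big].
\end{align*}
Apply \eqref{log} and substitute $u=v(1-v)$, $du=(1-2v)\,dv$. With $q=p(1-p)\le\frac14$,
\[
B(n,n)\,[R(\us,\delta_{N2})-r_n]\le\int_0^q\Big(u^{n-3/2}-\frac{n-1}{2n-1}u^{n-2}\Big)du
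=\frac{q^{n-1}(2\sqrt q-1)}{2n-1}\le0 .
\]

For the lower bound, give the rates independent gamma priors with shape $\alpha$ and rate $1$. The data determine $J$, so the posterior law of $\sigma_J$ is gamma with shape $n+\alpha$ and rate $1+Y_J$. The posterior expected loss of an action $d$ is then
\[
r_{n+\alpha}+(x-\ln x-1)\ge r_{n+\alpha},\qquad x=\frac{d(1+Y_J)}{n+\alpha-1}.
\]
Thus every estimator has maximum risk at least $r_{n+\alpha}$. Let $\alpha\downarrow0$.
\end{proof}

\begin{rem}
The argument in \cite{JMK} uses $E\ln Z_J\le\Psi(n)$. By \eqref{key}, the strict reverse inequality holds at every $\us$. So the proof above also closes a gap in the case $k=2$.
\end{rem}

To see that the restriction to $k=2$ is necessary, we first consider three equal rates.

\begin{lem}\label{three}
For every $n\ge2$, $\Delta_n:=E\ell(M_3)-r_n>0$.
\end{lem}

\begin{proof}
Let $F_n$ be the distribution function of $f_n$. With all integrals over $(0,\infty)$, put
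\[
G_n=\int\frac{F_n-F_n^3}{z},\qquad b_n=\int F_nf_n^2,\qquad
t_n=\int f_{n+1}^3=\frac{(3n)!}{3^{3n+1}(n!)^3}\qquad(n\ge1).
\]
For $n\ge2$ we have $E\ln M_3-\Psi(n)=G_n$ and $E[(n-1)/M_3]=\int3F_n^2(f_n+f_n')=1-6b_n$. Hence $\Delta_n=G_n-6b_n$.

Write $f=f_{n+1}$, so that $F_n=F_{n+1}+f$ and $f_n=f+f'=nf/z$. Integration by parts gives $\int f_nf^2=t_n$ and $\int F_nf_nf=b_{n+1}+t_n/2$. Consequently
\begin{equation}\label{recG}
G_n-G_{n+1}=\frac1n\int f_n\,(1-3F_n^2+3F_nf-f^2)=\frac{3b_{n+1}+t_n/2}{n}.
\end{equation}
Next integrate $(zf_n^2)'=(2n-1)f_n^2-2nf_nf$ against $F_n$. Since $\int zf_n^3=3n^2t_n/(3n-1)$, this yields
\begin{equation}\label{recb}
2nb_{n+1}=(2n-1)b_n+\frac{nt_n}{3n-1}.
\end{equation}
Together, \eqref{recG} and \eqref{recb} give
\[
n(2n-1)(\Delta_n-\Delta_{n+1})=\Big(n-\frac12+\frac{6n^2}{3n-1}\Big)t_n-3b_{n+1}>3(nt_n-b_{n+1}).
\]
From $b_1=1/6$ we obtain $b_2=11/108$ and $b_3=313/3888<320/3888=2t_2$. The sequence $nt_n$ increases, as its successive ratios are $(9n^2+9n+2)/(9n^2+9n)$. Induction in \eqref{recb} now gives $b_{n+1}\le nt_n$ for all $n\ge2$. So $\Delta_n$ is strictly decreasing. Since $\Delta_n\ge-r_n\to0$, it is positive.
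\end{proof}

\begin{thm}\label{notminimax}
For $k\ge3$, the estimator $\delta_{N2}$ is not minimax.
\end{thm}

\begin{proof}
Keep three rates equal to $1$ and send any others to infinity. By Lemma \ref{three} and Fatou's lemma, $\sup_{\us}R(\us,\delta_{N2})=r_n+2\gamma$ for some $\gamma>0$. Put $d=1-(n-1)h(\us)\ge0$. By \eqref{key}, \eqref{log} and the Cauchy--Schwarz inequality,
\[
R(\us,\delta_{N2})-r_n\le E\ln\frac{Z_J}{Z_1}
\le\Big[E(Z_J-Z_1)\,E\Big(\frac1{Z_1}-\frac1{Z_J}\Big)\Big]^{1/2}
\le\Big[\frac{knd}{n-1}\Big]^{1/2}\le\sqrt{2kd}.
\]
So at each $\us$, either $R(\us,\delta_{N2})\le r_n+\gamma$ or $d\ge\gamma^2/(2k)$. For $\varepsilon>0$, \eqref{risk} gives
\[
R(\us,(1+\varepsilon)\delta_{N2})\le R(\us,\delta_{N2})-\varepsilon d+\frac{\varepsilon^2}2
\le r_n+2\gamma-\min\Big(\gamma,\frac{\varepsilon\gamma^2}{2k}\Big)+\frac{\varepsilon^2}2 .
\]
The last bound is free of $\us$, and it is less than $r_n+2\gamma$ for small $\varepsilon$.
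\end{proof}

\section{Existence of Improved Estimators}

Let $X=(Y_1\cdots Y_k)^{1/k}$. Theorem 4.1 of \cite{JMK} asserts that $\delta_c+\phi(X)$ dominates $\delta_c$ for $0<c\le n$. Here $\phi(t)=nw(t)+tw'(t)/k$, and $w$ is nonincreasing with $0<tw(t)\le((n-c)k+1)/(nk+1)$. In fact, no correction depending only on $X$ can succeed.

\begin{thm}\label{false}
Let $c>0$, and let $\phi$ be measurable and not zero almost everywhere. Then $\delta_c+\phi(X)$ has unbounded risk, and so does not dominate $\delta_c$.
\end{thm}

\begin{proof}
The pair $(X,Y_J)$ has a positive density on $\{0<x<y\}$. So if $\phi<0$ on a set of positive measure, the estimator is negative with positive probability, and its risk is infinite. Otherwise take $\us=(s^{1-k},s,\ldots,s)$ and let $s\to\infty$ with the $Z_i$ fixed. Then $X=(Z_1\cdots Z_k)^{1/k}$ does not change, and eventually $\sigma_J=s^{1-k}$. The loss tends to infinity on the event $\{\phi(X)>0\}$, which has positive probability. Fatou's lemma completes the proof.
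\end{proof}

\begin{rem}
The last step of the proof in \cite{JMK} requires an upper bound on $Y_Jw(X)$. The hypothesis bounds only $Xw(X)$, and $Y_J/X$ is unbounded.
\end{rem}

Nevertheless, $\delta_c$ can be improved whenever $c>n-1$. As in \cite{MM}, we change the estimator only when the totals are close together, and as in \cite{Be,V}, we compare risks by integrating by parts. Let $Y_{(1)}\ge\cdots\ge Y_{(k)}$ be the ordered totals, and put $S=\ln(Y_{(1)}/Y_{(2)})$ and $T=\ln(Y_{(1)}/Y_{(k)})$.

\begin{thm}\label{improve}
For $c>n-1$, let $\beta=\frac12\min(1,c-n+1)$ and
\[
\tau=\frac{\ln(1+\beta/n)}{nk+1},\qquad v=S\max(\tau-T,0),\qquad u=(n-1)v^2+2v(\tau-S-T).
\]
Then $(1-u)\delta_c$ has strictly smaller risk than $\delta_c$ at every $\us$.
\end{thm}

\begin{proof}
We have $\tau\le\beta/10$ and $(n-1)\tau\le1$. Where $v>0$ we also have $0<S\le T<\tau$. Hence $|u|\le3\tau v\le\frac12$, and $-\ln(1-u)\le u+u^2\le u+9\tau^2v^2$.

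On $\{J=i\}$, fix the other totals and let $y=Y_i$ range over $(Y_{(2)},\infty)$. Then $v^2$ vanishes at the left endpoint and for large $y$, and $uy^{n-2}=\partial_y(y^{n-1}v^2)$. Integrate by parts against $e^{-\sigma_iy}/\sigma_i$ and against $ye^{-\sigma_iy}$, and sum over $i$. This gives
\[
E(u/Z_J)=Ev^2,\qquad Eu=E[(Z_J-1)v^2].
\]
The risk difference is therefore
\begin{equation}\label{diff}
E[-cu/Z_J-\ln(1-u)]\le E[(Z_J-1-c+9\tau^2)v^2].
\end{equation}

Let $U_i=Y_i/\sum_jY_j$. A change of variables shows that $U$ has density proportional to $(\us\cdot U)^{-nk}\prod_iU_i^{n-1}$ on the simplex, and that $E(Z_J\mid U)=nk\,\sigma_JU_J/(\us\cdot U)$. On $\{T<\tau\}$ the coordinates of $U$ are within a factor $e^\tau$ of one another. There $E(Z_J\mid U)\le nke^\tau\sigma_J/\sum_i\sigma_i$, and permuting the coordinates changes the density by a factor of at most $e^{nk\tau}$. So on this event, given the unordered coordinates, each value of $J$ has probability at most $e^{nk\tau}/k$. The unordered coordinates determine $v$, and hence
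\[
E(Z_Jv^2)\le ne^{(nk+1)\tau}Ev^2=(n+\beta)Ev^2 .
\]
Since $c\ge n-1+2\beta$, the right side of \eqref{diff} is at most $(9\tau^2-\beta)Ev^2<0$.
\end{proof}

At $c=n-1$ no improvement exists. We prove this by the method of Blyth \cite{Bl}. Our priors are much flatter in the coordinate being estimated than in the others, in the spirit of Brown's treatment of nuisance parameters \cite{Br}. For normal means, admissibility after selection is studied in \cite{Bo}. We also recall the admissibility of the largest normal observation being attributed to unpublished work of L.~D. Brown, which we have not seen.

\begin{thm}\label{adm}
For every $k\ge2$, $\delta_{N2}$ is admissible among all estimators.
\end{thm}

\begin{proof}
Suppose that some estimator dominates $\delta_{N2}$, and let $\delta$ be the average of the two. The loss is strictly convex and the laws of the data are mutually absolutely continuous, so $R(\us,\delta)<R(\us,\delta_{N2})$ for every $\us$.

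Put $x_i=\ln Y_i$, $\xi_i=\ln Z_i$ and $\eta_i=-\ln\sigma_i$, so that $\eta=x-\xi$. With $\eta_{(1)}\ge\cdots\ge\eta_{(k)}$, define the integrable function
\[
g(\eta)=\exp\Big(-\sum_{j=1}^k\varepsilon_j|\eta_{(j)}|\Big),\qquad\varepsilon_j=\varepsilon^{2^{k-j}},
\]
where $\varepsilon>0$ is so small that $\sum_j\varepsilon_j\le\frac14$. Let
\[
I_\varepsilon=\int_{\mathbb R^k}[R(\us,\delta_{N2})-R(\us,\delta)]\,g(\eta)\,d\eta .
\]
As $\varepsilon\to0$ we have $g\to1$, so $\liminf I_\varepsilon>0$ by Fatou's lemma. We obtain a contradiction by showing that $I_\varepsilon\le C\varepsilon$. Throughout, $C$ denotes constants depending only on $n$ and $k$.

Both risks are bounded, so we may change variables from $(\eta,\xi)$ to $(x,\xi)$ and use Fubini's theorem. For fixed $x$, the index $J$ and the ratio $t=\delta/\delta_{N2}$ are fixed. With expectations over $\xi$ alone, put
\[
W=(n-1)/Z_J,\qquad A(x)=E[Wg(x-\xi)],\qquad D(x)=Eg(x-\xi).
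\]
Maximizing over $t$, at $t=D/A$, and then using $\ln t\le t-1$, we get
\begin{equation}\label{blyth}
I_\varepsilon=\int[D\ln t-A(t-1)]\,dx\le\int\frac{(A-D)^2}{A}\,dx .
\end{equation}

By symmetry it suffices to bound the last integral over $x_1>\cdots>x_k$, where $J=1$. Obtain $\xi'$ from $\xi$ by replacing $\xi_1$ with an independent copy. Since $EW=1$, we have $D=E[Wg(x-\xi')]$. Let $N=\max(\|\xi\|_\infty,\|\xi'\|_\infty)$. Order statistics are $1$-Lipschitz in the supremum norm, so $g(x-\xi)$ and $g(x-\xi')$ lie between $g(x)e^{-N/4}$ and $g(x)e^{N/4}$. In particular $A\ge g(x)/C$.

The $j$th largest coordinates of $x-\xi$ and $x-\xi'$ differ by at most $2N$. They are equal if $x_1-x_j>2N$: in that case the first coordinate exceeds the $j$th largest in both vectors, and the other coordinates agree. Hence
\begin{align*}
|A-D|&\le g(x)\sum_j\varepsilon_j\,E[2NWe^{N/4};\,2N\ge x_1-x_j]\\
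&\le g(x)\,E[2NWe^{N/2}]\sum_j\varepsilon_je^{-(x_1-x_j)/8}.
\end{align*}
The last expectation is finite, since $N\le4e^{N/4}$ and $EZ_1^a<\infty$ for $a>-2$. Therefore
\[
\frac{(A-D)^2}{A}\le C\sum_j\varepsilon_j^2\,e^{-(x_1-x_j)/4}\exp\Big(-\sum_{i\ge j}\varepsilon_i|x_i|\Big).
\]
In the $j$th term, integration in $x_1,\ldots,x_{j-1}$ over $x_1>\cdots>x_j$ gives $4^{j-1}$. The remaining variables contribute at most $\prod_{i\ge j}(2/\varepsilon_i)$. Since $\varepsilon_j/\prod_{i>j}\varepsilon_i=\varepsilon$ for every $j$, \eqref{blyth} gives $I_\varepsilon\le C\varepsilon$.
\end{proof}

Theorems \ref{class}, \ref{improve} and \ref{adm} together give the following.

\begin{cor}
For all $n,k\ge2$, $\delta_c$ is inadmissible among all estimators if and only if $c\ne n-1$. In particular, $\delta_{ML}$ is inadmissible.
\end{cor}

\section{Numerical Illustration}

For $n=2$, $k=3$ and equal rates, the risks can be found exactly. Frullani's integral gives $G_1=\ln(8/3)$, and \eqref{recG} gives $G_2=\ln(8/3)-37/108$. Also $h=1-6b_2=7/18$, so $c^*=18/7$. From \eqref{risk} we obtain the following values.
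\begin{center}
\begin{tabular}{|l|l|c|}
\hline
Quantity & Exact value & Approximation\\
\hline
$r_2$ & $\Psi(2)$ & $0.4228$\\
$R(\us,\delta_{N2})$ & $\Psi(2)+\ln(8/3)-103/108$ & $0.4499$\\
$R(\us,\delta_{ML})$ & $\Psi(2)+\ln(4/3)-61/108$ & $0.1457$\\
\hline
\end{tabular}
\end{center}
The first two rows give an explicit counterexample to the bound $R(\us,\delta_{N2})\le r_n$ for three populations.

\section{Conclusion}

The inadmissibility theorem of \cite{JMK} follows, for any number of populations, from $Z_1\le Z_J\le M_k$. Their minimaxity theorem holds exactly when $k=2$, where it reduces to \eqref{log} and one substitution. Their proposed improved estimators do not dominate the natural ones. Among the estimators $c/Y_J$, only $(n-1)/Y_J$ is admissible, and each of the others has an explicit improvement. The gain in Theorem \ref{improve} is very small and serves only to establish inadmissibility.

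\begin{thebibliography}{99}

\bibitem{Be} Berger, J.O. (1980): Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. \textit{Ann. Statist.}, \textbf{8}, 545--571.

\bibitem{Bl} Blyth, C.R. (1951): On minimax statistical decision procedures and their admissibility. \textit{Ann. Math. Statist.}, \textbf{22}, 22--42.

\bibitem{Bo} Bolotskikh, A. (2015): \textit{Post-Selection Inference}. PhD thesis, Cornell University. (As cited in \cite{FG}.)

\bibitem{BZ} Brewster, J.F. and Zidek, J.V. (1974): Improving on equivariant estimators. \textit{Ann. Statist.}, \textbf{2}, 21--38.

\bibitem{Br} Brown, L.D. (1979): A heuristic method for determining admissibility of estimators---with applications. \textit{Ann. Statist.}, \textbf{7}, 960--994.

\bibitem{FG} Fuentes, C. and Gopal, V. (2017): A constrained conditional likelihood approach for estimating the means of selected populations. arXiv:1702.07804.

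\bibitem{JMK} Jha, B.K., Mahapatra, A.K. and Kayal, S. (2021): Inadmissibility results for the selected hazard rates. arXiv:2107.03848. (All references are to this version.)

\bibitem{MM} Masihuddin and Misra, N. (2022): Shrinkage estimators dominating some naive estimators of the selected entropy. arXiv:2209.10330.

\bibitem{SS} Sackrowitz, H.B. and Samuel-Cahn, E. (1986): Evaluating the chosen population: a Bayes and minimax approach. \textit{IMS Lecture Notes--Monograph Series}, \textbf{8}, 386--399.

\bibitem{St} Stein, C. (1964): Contribution to the discussion of Bayesian and non-Bayesian decision theory. Handout, Institute of Mathematical Statistics meeting. (As cited in \cite{FG}.)

\bibitem{V} Vellaisamy, P. (1992): Inadmissibility results for the selected scale parameters. \textit{Ann. Statist.}, \textbf{20}, 2183--2191.

\end{thebibliography}
\end{document}
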